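\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\N}{\mathcal N}
\newcommand{\K}{\mathcal K}
\newcommand{\pr}{\mathbb P}
\newcommand{\mean}{\mathbb E}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\begin{center}
{\Large\bf Peak rate admission control can leave lognormal-type buffer tails in rate proportional sharing networks}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study a discrete-time network of rate proportional FIFO servers with loop-free routes. Sessions arrive as Poisson processes and have Pareto durations. They are admitted only if the total rate reserved at each node stays within a limit strictly below its capacity. We show that every such network has a unique stationary regime, with buffer tails at most $\exp(-c\log^2z)$, and that this order is attained.

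Consider a strongly connected network of identical nodes, each with room for exactly $K\ge2$ sessions of a common rate. Assume that all routes of at most three nodes are offered and that one-slot sessions are possible. If the limit is close enough to the capacity, there is a dichotomy. On directed cycles and two-way stars the buffers are bounded. On every other graph, $-\log\pr\{W>z\}\asymp\log^2z$ at every node. Under a pointwise lower bound on the duration probabilities, the same order occurs for the total backlog of a suitable network at any prescribed utilization limit. The results follow from one formula that also covers lognormal and Weibull durations. The constant in the exponent is not identified.

\medskip
\emph{Keywords:} Queueing networks; Admission control; Buffer asymptotics; Pareto distribution; Lognormal tails.
\end{abstract}

\section{Introduction}

Sessions with long-tailed durations produce long-tailed buffers. At a single node the reason is well understood. A fixed number of long sessions overlap, their rates overload the server, and the buffer grows for as long as they last. The tail is a power law whose exponent solves a knapsack problem \cite{LM,ZBM}. Ozturk, Mazumdar and Likhanov \cite{OML} proposed a network version of this picture, for rate proportional servers and loop-free routes that need not be feedforward. Knapsack constraints on a finite number of large inputs also appear in other networks \cite{CBRZ,ST}.

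The purpose of such results is to dimension buffers, and they suggest a remedy. The network can reserve the rate of each session along its route and refuse a session that does not fit. This is peak rate admission control. No set of admitted sessions can then overload a node, and a single node has a bounded buffer whatever the session durations. One would like to know whether this removes long tails from a network and, if it does not, what remains.

Worst-case theory gives part of the answer. In the adversarial model \cite{BKRSW}, an adversary who never overloads a link can make FIFO queues unbounded \cite{AAF}, even at arbitrarily low load \cite{BGL,And}. Acyclic networks and rings are immune \cite{AAF,DW,TG}. The immune topologies with unit capacities have been characterized, both for all greedy disciplines together \cite{ABS} and for FIFO \cite{Wei}. On the other hand, Bramson \cite{Bra} proved that FIFO fluid networks of the kind considered here drain under constant subcritical input. These results do not say how likely a large backlog is when the traffic comes from independent random sessions.

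In this paper we add peak rate admission control to the model of \cite{OML} and estimate that probability. Suppose that the duration tails are $e^{-\Theta(\Lambda(x))}$, in the sense made precise in Section 2. We prove, for every topology and all capacities above the admission limits, that $-\log\pr\{W>z\}$ is at least of order
\[
F(z)=\int_1^z\frac{\Lambda(x)}{x}\,dx .
\]
For Pareto durations $F(z)\asymp\log^2z$. We then give a linear feasibility criterion under which this order is attained at every node. It applies to strongly connected networks that carry all one-node and two-node routes and have a small enough safety margin. For identical nodes with room for at least two sessions, and all routes of at most three nodes, the criterion holds except on cycles and stars, where the buffers are bounded. Four such nodes in a row, with two-way traffic, already have lognormal-type tails. Finally we show that no fixed safety margin is enough for all networks. In the lower bounds the level $z$ is reached through order $\log z$ sessions of geometrically increasing lengths.

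The closest earlier result on tails is due to Gamarnik and Meyn \cite{GM}. They constructed a special scheduling policy, in a network with exponential primitives, that has a stable fluid limit and a lognormal-type lower bound on the tail. The idea of multiplying polynomially small probabilities over geometric scales is already there. Here the discipline is FIFO, the small probabilities come from the session durations, and there is a matching upper bound. Our classification and our low-load example are stochastic counterparts of \cite{Wei} and \cite{BGL}, with separate proofs. The only result on networks that we use without proof is Bramson's theorem.

Section 2 describes the model and gives the preliminary lemmas. The main results are stated and proved in Section 3. Section 4 contains two examples, the second of which is the low-load construction. Section 5 lists what remains open.

\section{Model and Preliminaries}

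Time is divided into slots. There are $M$ nodes and a finite set $\N$ of classes. Class $n$ has a rate $r_n>0$ and a route consisting of distinct nodes. Let $\N_m$ be the set of classes that visit node $m$, and write $k\preceq_n m$ if $k$ equals or precedes $m$ on route $n$. The directed graph $G$ has an arc $k\to m$ when $m$ immediately follows $k$ on some route. We use $|\cdot|$ for the $\ell^1$ norm, and $f\asymp g$ when $f/g$ lies between two positive constants for large arguments.

In each slot, class $n$ makes a Poisson number of requests with mean $\lambda_n>0$. Their durations are distributed as $\tau_n\in\{1,2,\dots\}$, and all these variables are independent. A request of duration $\tau$ made in slot $s$ \emph{covers} the slots $s,\dots,s+\tau-1$.

Node $m$ has capacity $C_m$ and admission limit $B_m$, with $0<B_m<C_m$. A configuration $J\in\mathbb Z_+^{\N}$ of sessions is \emph{admissible} if
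\begin{equation}\label{adm}
\sum_{n\in\N_m}J_nr_n\le B_m\qquad\text{for all }m .
\end{equation}
The requests of a slot are examined in a fixed order that ignores their durations. A request becomes a session if the configuration stays admissible, and is lost otherwise. A session of class $n$ sends $r_n$ units of fluid in each slot it covers. Let $X_t=(X^n_t)$ be the input in slot $t$. Then $|X_t|\le\Sigma$, where $\Sigma=\sum_mB_m$.

At the start of slot $t$, node $m$ receives a \emph{batch}. It consists of the new input on routes starting at $m$ and the fluid sent to $m$ by other nodes in slot $t-1$. Let $W^{m,n}_t$ be the class $n$ content of the node just after this arrival, let $W^m_t=\sum_nW^{m,n}_t$, and let $W_t=(W^m_t)$. The node then serves $\min(W^m_t,C_m)$ units. Batches are served in order of arrival, and the classes in a batch are served in proportion to their amounts. This is the FIFO form of rate proportional sharing used in the proofs of \cite{OML}. The ordered buffer contents, together with the sessions and their remaining durations, form a Markov chain.

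Let $\Lambda:[1,\infty)\to(0,\infty)$ be nondecreasing and unbounded, with $\Lambda(x)/x$ nonincreasing. Put $F(z)=\int_1^z\Lambda(x)\,dx/x$. For fixed $R\ge1$,
\begin{equation}\label{F}
\Lambda(Rx)\le R\Lambda(x),\quad F(Rx)\le F(x)+R\Lambda(x),\quad F(Rx)\asymp F(x),\quad \log x=o(F(x)).
\end{equation}
The third relation uses $F(x)\ge(x-1)\Lambda(x)/x$. We shall use the following conditions, each for all $n$ and some constant $A$:
\begin{itemize}
\item[(U)] $\mean[\tau_ne^{\Lambda(\tau_n)}]<\infty$.
\item[(L)] $\pr\{\tau_n=1\}>0$, and $\pr\{x<\tau_n\le2x\}\ge e^{-A\Lambda(x)}$ for large $x$.
\item[(L$'$)] $\pr\{\tau_n=k\}\ge e^{-A\Lambda(k)}$ for every $k\ge1$.
\end{itemize}
The Pareto case is $\pr\{\tau_n>x\}\sim\alpha_nx^{-1-\beta_n}$ with $\alpha_n,\beta_n>0$. Take $\Lambda(x)=\theta\log(1+x)$ with $0<\theta<\min_n\beta_n$. Then $F(z)\asymp\log^2z$, condition (U) holds, and (L) holds if $\pr\{\tau_n=1\}>0$. For lognormal durations rounded up to an integer, take $\Lambda(x)=\theta\log^2(e^2x)$ with $\theta$ small, so that $F(z)\asymp\log^3z$. For Weibull durations of shape $a\le1$, take $\Lambda(x)=\theta x^a$, so that $F(z)\asymp z^a$.

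The first two lemmas hold for arbitrary nonnegative inputs with $|X_t|\le\Sigma$.

\begin{lem}\label{transit}
There is $\Gamma_0$, depending only on $M$ and the $B_m$, such that no fluid present in slot $t$ is present in any slot $s\ge t+\Gamma_0(|W_t|+1)$.
\end{lem}
\noindent{\bf Proof.} Fluid at a node in slot $s$ has moved on after at most $|W_s|/\min_mB_m+1$ slots. Also $|W_s|\le|W_t|+\Sigma(s-t)$. Apply these bounds at each of the at most $M$ nodes of a route. \qed

\medskip
The \emph{fluid model} consists of nondecreasing Lipschitz functions $A^{m,n},D^{m,n}$, vanishing at $0$, such that
\begin{gather*}
w^{m,n}(t)=w^{m,n}(0)+A^{m,n}(t)-D^{m,n}(t)\ge0,\qquad w^m=\textstyle\sum_nw^{m,n},\\
\textstyle\sum_n\dot D^{m,n}\le C_m,\text{ with equality when }w^m>0,\\
D^{m,n}(t+w^m(t)/C_m)=w^{m,n}(0)+A^{m,n}(t).
\end{gather*}
Here $A^{m,n}$ is the external input if route $n$ starts at $m$, and otherwise equals $D^{k,n}$ for the preceding node $k$.

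\begin{lem}\label{limit}
Take $x_j\to\infty$ and trajectories with initial contents $O(x_j)$. Divide time and volume by $x_j$. A subsequence converges, uniformly on compact sets, to a solution of the fluid model.
\end{lem}
\noindent{\bf Proof.} All increments per slot are bounded, so the Arzel\`a--Ascoli theorem applies. Conservation of fluid and the service constraint pass to the limit. The content of node $m$ in slot $t$ is served within $\lceil W^m_t/C_m\rceil$ slots, together with less than $C_m$ units of later fluid. This gives the last equation. \qed

\medskip
All classes are served at the same speed at a given node, so the network is of Kelly type.

\begin{prop}[Bramson \cite{Bra}]\label{bram}
Let the external inputs be $a_nt$, with $a_n>0$ and $\sum_{n\in\N_m}a_n<C_m$ for all $m$. There is $\Gamma_a$ such that every solution of the fluid model has $w(t)=0$ for $t\ge\Gamma_a|w(0)|$.
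\end{prop}

Zero rates may be allowed. By the argument of Lemma \ref{transit}, classes with $a_n=0$ leave in time $O(|w(0)|)$, and the proposition then applies to the others. It also applies to a limit from Lemma \ref{limit} on any interval where the input rate equals $a$, since the inputs can be continued at rate $a$ after that interval.

The next lemma averages the admitted traffic. Call the sessions that cover slot $0$ \emph{old}, and let $J(t)$ be the configuration of the old sessions that cover slot $t$. The sequence $J(t)$ changes at most $N_0$ times, where $N_0$ is the largest number of sessions in an admissible configuration.

\begin{lem}\label{avg}
Assume (U). There are vectors $\bar a(J)\ge0$, indexed by the admissible $J$, with $\sum_{n\in\N_m}\bar a_n(J)\le B_m$ and the following property. For each $\delta>0$ there is $c>0$ such that, for large $h$ and uniformly in the initial state,
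\[
\pr\Big\{\max_{t\le h}\Big|\sum_{s=1}^t\big(X_s-\bar a(J(s))\big)\Big|>\delta h\Big\}\le e^{-c\Lambda(h)} .
\]
\end{lem}
\noindent{\bf Proof.} See Appendix A.

\medskip
We need two more definitions. Let
\[
V^m_t=\sum_{n\in\N_m}\ \sum_{k\preceq_nm}W^{k,n}_t
\]
be the fluid in the network that node $m$ has still to serve. Then $W^m_t\le V^m_t$, and
\begin{equation}\label{bal}
V^m_{t+1}=V^m_t-\min(W^m_t,C_m)+\sum_{n\in\N_m}X^n_{t+1}.
\end{equation}
A configuration $J$ is \emph{full} if (\ref{adm}) is an equality at every node and the arcs used by its sessions contain no directed cycle. For full $J$ define
\[
(H_Jd)_m=\sum_{n\in\N_m}J_nr_n\sum_{k\preceq_nm}d_k,\qquad \K_J=\{H_Jd:\ d\in\mathbb R_+^M\}.
\]
Thus $H_Jd$ is the value of $V$ when the traffic $J$ flows steadily and node $k$ delays it by $d_k$. Each $\K_J$ is a closed polyhedral cone.

\section{Main Results and Proofs}

We first describe the ideas. Suppose the backlog is $x$. Over a period of order $x$ the old sessions can change the averaged input only a bounded number of times, so the network drains. To prevent this, the new requests must behave atypically, which has probability at most $e^{-c\Lambda(x)}$. Even then the backlog grows by at most a constant factor. A price of this kind is paid at each of the scales $1,2,4,\dots,z$, and the exponents add up to order $F(z)$.

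For the lower bound, let long sessions hold a full configuration $J$. If $C_m$ is close to $B_m$, then by (\ref{bal}) no coordinate of $V$ can decrease appreciably. At the same time FIFO service drives $V$ close to $\K_J$. If the cones have only the origin in common, passing through all full configurations forces $V$ to move, and it can only move upwards. A bounded number of long sessions thus multiplies the backlog by a constant greater than one.

\begin{thm}[Buffer asymptotics under admission control]\label{main}
Assume (U).

(i) The network has a unique stationary distribution. Under it, for some $c>0$ and all large $z$,
\[
\pr\{|W|>z\}\le e^{-cF(z)}.
\]

(ii) Assume also (L) and the following:
\begin{itemize}
\item[(a)] $G$ is strongly connected. There is $r$ such that each $B_m$ is an integer multiple of $r$, and each node and each arc of $G$ is the route of a class of rate $r$.
\item[(b)] $\bigcap_{J\ \mathrm{full}}\K_J=\{0\}$.
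\end{itemize}
There is $\varepsilon>0$, depending only on the routes, the rates $r_n$ and the limits $B_m$, such that if $C_m\le(1+\varepsilon)B_m$ for all $m$, then
\begin{equation}\label{law}
-\log\pr\{|W|>z\}\ \asymp\ -\log\pr\{\min_mW^m>z\}\ \asymp\ F(z).
\end{equation}
In particular $-\log\pr\{W^m>z\}\asymp F(z)$ at every node.
\end{thm}

\noindent{\bf Proof.}

\medskip\noindent{\it\underline{Upper bound:}}

\medskip
We first show that there are $T\ge1$ and $c_1>0$ such that, for large $x$ and every initial state with $|W_0|\le x$,
\begin{equation}\label{half}
\pr\{|W_{\lceil Tx\rceil}|>x/2\}\le e^{-c_1\Lambda(x)}.
\end{equation}
Let $\Gamma\ge1$ be a constant for Proposition \ref{bram} that serves all the finitely many vectors $\bar a(J)$. Put $T_0=0$, $T_{j+1}=T_j+\Gamma(1+\Sigma T_j)$ and $T=T_{N_0+1}$. We claim that for some $\delta>0$ and all large $x$, the inequality $|W_{\lceil Tx\rceil}|\le x/2$ holds outside the event of Lemma \ref{avg} with $h=\lceil Tx\rceil$.

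If not, take counterexamples with $\delta\to0$ and $x\to\infty$. Lemma \ref{limit} gives a limit with $|w(0)|\le1$ and $|w(T)|\ge1/2$. After passing to a further subsequence, its input rate on $[0,T]$ takes values among the $\bar a(J)$ and changes at most $N_0$ times. One of the intervals $(T_j,T_{j+1})$ contains no change. Since $|w(T_j)|\le1+\Sigma T_j$, we get $w(T_{j+1})=0$. Proposition \ref{bram} keeps $w$ at zero on each later interval of constant rate, a contradiction. This proves the claim, and (\ref{half}) follows.

We now use a drift argument over state-dependent periods, in the manner of \cite{DM}. Fix a large $x_*$ and define
\[
\sigma_0=0,\qquad x_k=\max(|W_{\sigma_k}|,x_*),\qquad\sigma_{k+1}=\sigma_k+\lceil Tx_k\rceil .
\]
With $R=1+\Sigma(T+1)$ we have $|W_t|\le Rx_k$ for $\sigma_k\le t\le\sigma_{k+1}$. Let $g(x)=xe^{c_2F(x)}$, where $c_2=c_1/(2R)$. By (\ref{half}) and (\ref{F}),
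\[
\mean[g(x_{k+1})\mid\text{past up to }\sigma_k]\le g(x_*)+\Big(\frac12+Re^{-c_1\Lambda(x_k)/2}\Big)g(x_k)\le g(x_*)+\frac34g(x_k)
\]
if $x_*$ is large enough. Hence $\limsup_k\mean g(x_k)\le4g(x_*)$.

The first $j$ slots lie in the first $j$ periods. Period $k$ has at most $(T+1)x_k$ slots, and it can contain a slot with $|W_t|>z$ only if $x_k>z/R$. Therefore, for $z\ge R$ and every initial state,
\begin{equation}\label{ces}
\limsup_{j\to\infty}\frac1j\sum_{t<j}\pr\{|W_t|>z\}\le4(T+1)g(x_*)e^{-c_2F(z/R)}.
\end{equation}

Choose $z$ so that the right side is at most $1/4$, and $h$ so that $\sum_n\lambda_n\mean(\tau_n-h)^+\le1/4$. For large $t$, with probability at least $3/4$, no session covering slot $t$ covers slot $t+h$. Suppose that this holds, that $|W_t|\le z$, and that no request is made in the next $h'=h+\lceil\Gamma_0(z+\Sigma h+1)\rceil$ slots. By Lemma \ref{transit} there is then no fluid and no session in slot $t+h'$.

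So the Ces\`aro lower limit of the probability of the empty state is at least $\frac12\exp(-h'\sum_n\lambda_n)$, from every initial state. It follows that the empty state is reached almost surely and has a finite mean return time. The chain is regenerative, and its unique stationary distribution is the Ces\`aro limit of its distributions. Part (i) now follows from (\ref{ces}) and (\ref{F}).

\medskip\noindent{\it\underline{Lower bound:}}

\medskip
We need three lemmas. An admissible configuration is \emph{maximal} if no session can be added to it. Full configurations are maximal. For $0\le\delta\le1/2$, a \emph{$\delta$-phase} with configuration $J$ and length $T$ is a run of $T$ slots such that $J$ is the configuration in the first $\lceil(1-\delta)T\rceil$ of them and no session continues beyond the last.

\begin{lem}\label{phase}
Let $J$ be maximal. Assume (L) and $\delta>0$, or (L$'$) and $\delta=0$. There is $A'$ such that, for all $T\ge1$, if no present session covers the next slot, then the next $T$ slots form a $\delta$-phase with configuration $J$ with probability at least $e^{-A'\Lambda(T)}$.
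\end{lem}
\noindent{\bf Proof.} Under (L$'$), require that the requests of the first slot be exactly $J$, all with duration $T$. Later requests in the phase are rejected.

Under (L), bounded values of $T$ are handled by one-slot sessions, so let $T$ be large. Whenever sessions of $J$ are missing in one of the first $\lceil(1-\delta)T\rceil$ slots, require that the requests of that slot be exactly the missing ones, with durations in $(\delta T/2,\delta T]$. These sessions end within the phase. The requirement arises at most $|J|(2/\delta+1)$ times, and each time its conditional probability is at least a constant times $e^{-A|J|\Lambda(T)}$. When no session is missing, all requests are rejected. Finally, require that no request made in the remaining slots lasts beyond the phase. This has probability at least $\exp(-\sum_n\lambda_n\mean\tau_n)$. \qed

\begin{lem}\label{rounds}
Assume (U) and one of the alternatives of Lemma \ref{phase}. Let $\mathcal S$ be a set of states in which no session covers the next slot, each given a size $x\ge1$. Let some state of $\mathcal S$ be reached from the empty state with positive probability. Let $f$ be a function of the state, and let $R,\eta,c_0>0$.

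Suppose that each state in $\mathcal S$ of size $x$ is assigned a \emph{round}, that is, a list of at most $R$ $\delta$-phases with maximal configurations and total length at most $Rx$. Suppose that every realization of the round has $f\ge c_0x$ in some slot, and ends in $\mathcal S$ with size in $[(1+\eta)x,Rx]$. Then, in the stationary regime, $\pr\{f>z\}\ge e^{-CF(z)}$ for some $C$ and all large $z$.
\end{lem}
\noindent{\bf Proof.} The empty state has positive stationary probability. Go from it to $\mathcal S$ and perform rounds at sizes $x_1,x_2,\dots$, up to and including the first with $c_0x_k>z$. This takes at most $C'z$ slots, for a constant $C'$. By Lemma \ref{phase}, round $k$ occurs with conditional probability at least $e^{-A''\Lambda(x_k)}$, for a constant $A''$. Moreover
\[
\Lambda(x_k)\log(1+\eta)\le F(x_{k+1})-F(x_k),
\]
so $\sum_k\Lambda(x_k)=O(F(z))$ on every realization. Thus $f>z$ in one of $C'z$ given slots with probability $e^{-O(F(z))}$. By stationarity and the union bound, this probability is at most $C'z\,\pr\{f>z\}$. The factor $C'z$ is absorbed by (\ref{F}). \qed

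\begin{lem}\label{settle}
Let $C_m\le(1+\varepsilon)B_m$ for all $m$, and put $\zeta=(1+\varepsilon)^{3^M}$. There is $\Gamma_1$, depending only on $M$ and the $B_m$, with the following property. Suppose that a full $J$ is the configuration in slots $1,\dots,t$, where $t\ge\Gamma_1(|W_0|+1)$. Then only classes of $J$ are present in slot $t$, and each $V^m_t$ is within a factor $\zeta$ of $(H_Jd)_m$, where $d_k=W^k_t/B_k$.
\end{lem}
\noindent{\bf Proof.} Number the nodes so that the routes of $J$ are increasing. Put $a_n=J_nr_n$ and $\zeta_k=(1+\varepsilon)^{3^k}$. Let $t_0=0$ and $t_{k+1}=t_k+\lceil\Gamma_0(|W_{t_k}|+1)\rceil$. Then $t_{M+1}\le\Gamma_1(|W_0|+1)$ for a suitable $\Gamma_1$. From slot $t_1$ on, only classes of $J$ are present.

We show by induction that every batch reaching node $k$ after slot $t_k$ contains, for each $n\in\N_k$, an amount within a factor $\zeta_{k-1}$ of $a_n$. For $k=1$ the batches are external, so this holds.

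Suppose it holds up to node $k$. From slot $t_{k+1}$ on, node $k$ contains only remains of such batches. Since $\sum_{n\in\N_k}a_n=B_k$, the share of class $n$ in its content and in its output is within a factor $\zeta_{k-1}^2$ of $a_n/B_k$. The node holds at least the latest batch, so it serves between $B_k/\zeta_{k-1}$ and $(1+\varepsilon)B_k$ per slot. Its class $n$ output is therefore within a factor $\zeta_{k-1}^3=\zeta_k$ of $a_n$. The same is true of the earlier nodes, which proves the assertion for node $k+1$.

In slot $t$, each $W^{k,n}_t$ is thus within a factor $\zeta$ of $a_nd_k$. Summing gives the lemma. \qed

\medskip
We now prove (ii). Choose the unit of volume so that $r=1$. Let $\mathcal S$ consist of the states with $x=|V|\ge1$ in which no session covers the next slot. One slot of a full configuration leads from the empty state to $\mathcal S$.

Fix a closed walk in $G$ that visits all nodes, and traverse it twice, using $q$ arcs in all. A round uses the following configurations, in order:
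\begin{enumerate}
\item every full configuration;
\item for each of the $q$ arcs, one session of rate $1$ on that arc, completed to a full configuration by single-node sessions;
\item a full configuration of single-node sessions only.
\end{enumerate}
Phase $i$ has length $\gamma_i\lceil x\rceil$, where the integers $\gamma_i$ satisfy $\gamma_i\ge2\Gamma_1(2+\Sigma\sum_{j<i}\gamma_j)$. Lemma \ref{settle} then applies at the middle slot $s_i$ of phase $i$. Let $V_0$ be the value of $V$ before the round.

Take $\varepsilon\le1$. By (\ref{bal}), $V^m$ falls by at most $\varepsilon B_m$ on entering a slot with a full configuration, and by at most $2B_m$ on entering any other slot. So the sum of all decreases of all coordinates during the round is at most $\chi x$, where
\[
\chi=2(\varepsilon+2\delta)\Sigma\sum_i\gamma_i .
\]
Let $I$ be the sum of all increases. By (b) and compactness,
\[
\eta=\min_{v\ge0,\ |v|=1}\ \max_{J\ \mathrm{full}}\ \mathrm{dist}(v,\K_J)>0 .
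\]
For some phase $i$, with configuration $J$, we therefore have
\[
\eta x\le\mathrm{dist}(V_0,\K_J)\le|V_{s_i}-V_0|+(\zeta-1)|V_{s_i}|\le I+\chi x+(\zeta-1)(x+I).
\]
Hence $I\ge(\eta-\chi-\zeta+1)x/\zeta$. The round ends with $|V|\ge x+I-\chi x$, and this is at least $(1+\eta/2)x$ when $\varepsilon$ and $\delta$ are small. By (\ref{bal}) it also ends with $|V|=O(x)$.

It remains to see that all buffers become large together. In the phase of an arc $k\to m$ we have $(H_Jd)_k=B_kd_k$ and $(H_Jd)_m\ge d_k$. If $\zeta^2\le2$, this gives $V^m\ge V^k/(2\Sigma)$ at its middle slot. Some node $k$ has $V_0^k\ge x/M$, and the walk passes through $k$ and afterwards through every node. At the middle slot of the last phase, therefore,
\[
V^m\ge\frac{x}{M(2\Sigma)^q}-(q+1)\chi x\ge c_0x\qquad\text{for all }m,
\]
with $c_0>0$ when $\varepsilon$ and $\delta$ are small. Only single-node classes are present in that slot, so $W=V$.

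The choices of $\varepsilon$ and $\delta$ involve only the routes, rates and limits. Lemma \ref{rounds} with $f=\min_mW^m$, together with part (i), gives (\ref{law}). \qed

\begin{rem}
For Pareto durations, part (i) shows that admission control makes all moments of the buffers finite in every network. Under the conditions of part (ii), no buffer has a finite exponential moment, however small the request rates $\lambda_n$ are.
\end{rem}

\begin{rem}
The first backlog comes from the one slot that fluid takes between nodes, which lets the end of one session meet the beginning of another. After that the growth is multiplicative.
\end{rem}

We next decide which graphs give bounded buffers. A \emph{two-way star} has a centre, at least two leaves, arcs in both directions between the centre and each leaf, and no other arcs. We say that the buffers are \emph{bounded} if one constant bounds $|W_t|$ for all $t$ and all admissible inputs, starting from the empty state. The stationary buffers are then bounded too.

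\begin{thm}[Classification]\label{class}
Assume (U) and (L).

(i) Let $G$ be strongly connected with $M\ge2$. Let $C_m=C$ and $B_m=Kr$ at all nodes, with an integer $K\ge2$. Suppose that every loop-free path in $G$ with at most three nodes is the route of a class of rate $r$. Other classes are arbitrary. If $G$ is a directed cycle or a two-way star, the buffers are bounded. Otherwise there is $\varepsilon>0$ such that (\ref{law}) holds whenever $Kr<C\le(1+\varepsilon)Kr$.

(ii) A directed graph gives bounded buffers for all choices of routes, rates, limits and capacities on it if and only if each of its strongly connected components is a single node or a directed cycle. Every other directed graph has a subgraph carrying a network that satisfies (\ref{law}).
\end{thm}

\noindent{\bf Proof.}

\medskip\noindent{\it\underline{Bounded cases:}}

\medskip
Treat the components in topological order. Let $H$ be a component, and suppose the earlier ones have bounded buffers. Fix a time horizon. Below, $c$ denotes constants that depend neither on the horizon nor on the input.

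Call node $m$ \emph{light} in slot $s$ if $W^m_s<C_m$. All nodes are light in slot $0$. Put $\mu=\min_m(C_m-B_m)$. If $s$ is the last slot up to $t$ in which $m$ is light, then (\ref{bal}) gives
\begin{equation}\label{back}
V^m_t\le V^m_s+C_m-\mu(t-s).
\end{equation}
If $H=\{m\}$, then $V^m_s\le c$ when $m$ is light, and (\ref{back}) bounds $V^m$.

For a cycle we follow the ring argument of \cite{TG}. Let $m^-$ be the predecessor of $m$. Fluid elsewhere in $H$ that is bound for $m$ must first be served by $m^-$. So $V^m_s\le V^{m^-}_s+c$ when $m$ is light. Let $v$ be the maximum of $V^m_t$ over $H$ and the horizon, attained at $(m_0,s_0)$. Let $s_{i+1}$ be the last slot up to $s_i$ in which $m_i$ is light, and let $m_{i+1}=m_i^-$. Going once round the cycle of $q$ nodes, (\ref{back}) gives
\[
v\le v+c-\mu(s_0-s_q).
\]
Every node of $H$ was therefore light at most $c/\mu$ slots before $s_0$. Batches have bounded size, so all buffers of $H$ are bounded in slot $s_0$, and $v\le c$.

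Now let $G$ be a star as in (i), with centre $b$. Let $v_m$ be the maximum of $V^m$ over the horizon. As for the cycle, $v_a\le v_b+c$ for each leaf $a$. Fluid at a leaf $a$ that is bound for $b$ entered the network at $a$, and by FIFO it did so at most $v_a/C$ slots earlier. Fluid bound for $b$ enters the network at rate at most $Kr$. By (\ref{back}),
\[
v_b\le\frac{Kr}{C}\max_av_a+c\le\frac{Kr}{C}\,v_b+c .
\]
Since $Kr<C$, all the $v_m$ are bounded.

\medskip\noindent{\it\underline{Unbounded cases:}}

\medskip
In (i), condition (a) holds, and we check (b). Since $G$ is not a cycle, some node $b$ has at least two in-neighbours. If each of them had $b$ as its only in-neighbour, strong connectivity would make $G$ a two-way star. So there are arcs $p\to a\to b$ and $e\to b$ with $p\ne b$ and $e\ne a$. The case $e=p$ is allowed.

Let $v$ lie in all the cones, and put $B=Kr$. Take $K$ sessions on an arc $k\to m$, with single-node sessions elsewhere. Then $v_k=Bd_k$ and $v_m=B(d_k+d_m)\ge v_k$. By strong connectivity all coordinates of $v$ are equal.

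Next take one session on $(p,a,b)$ and $K-1$ on $(e,b)$, completed by single-node sessions. With $\phi=1/K$, there is $d\ge0$ such that
\[
v_p=Bd_p,\qquad v_e=Bd_e,\qquad v_a=B(d_a+\phi d_p),
\]
and
\begin{equation}\label{gain}
v_b=B\big(d_b+\phi(d_p+d_a)+(1-\phi)d_e\big)\ge\phi v_a+(1-\phi)v_e+\phi(1-\phi)v_p .
\end{equation}
The coefficients on the right sum to more than one, so $v=0$. This proves (i).

In (ii), take a component that is neither a node nor a cycle. If it is not a star, apply (i) to it. If it is a star, take its centre $b$ and two leaves $a,e$. Set $B_a=B_e=1$ and $B_b=2$, and offer all routes at rate $1$. Let $v$ lie in all the cones. Completing each time by single-node sessions, we obtain:
\[
\begin{array}{ll}
\text{one session on }(b,e): & v_e\ge v_b/2,\\
\text{one session on }(e,b,a): & v_a\ge(v_e+v_b)/2,\\
\text{one session on each of }(a,b),(e,b): & v_b\ge v_a+v_e .
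\end{array}
\]
For example, in the second line $v_e=d_e$, $v_b=d_e+2d_b$ and $v_a=d_e+d_b+d_a$. Together these give $v_b\ge5v_b/4$, so $v=0$ and Theorem \ref{main} applies. \qed

\medskip
The lower bounds so far need a small safety margin. Larger networks remove this restriction.

\begin{thm}[Any utilization limit]\label{low}
For every $u\in(0,1)$ there is a network with $B_m=uC_m$ at all nodes such that, for all $\lambda_n>0$ and all durations satisfying (U) and (L$'$),
\[
-\log\pr\{|W|>z\}\asymp F(z).
\]
\end{thm}
\noindent{\bf Proof.} See Example 2.

\section{Examples}

{\it Example 1:} Put $M$ identical nodes in a row. Offer all routes in both directions at rate $1$, with Pareto durations satisfying (L). Admit at most two sessions per node, and let $C=2(1+\varepsilon)$.

For $M=2$ the graph is the two-node cycle of the second example in \cite{OML}, and for $M=3$ it is a star. In both cases the buffers are bounded. For $M\ge4$ and small $\varepsilon$, every node has
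\[
e^{-c'\log^2z}\le\pr\{W^m>z\}\le e^{-c\log^2z}
\]
for large $z$. The growth comes from the routes $(1,2,3)$ and $(4,3)$. By (\ref{gain}), once nodes $1$, $2$ and $4$ each have work $x$ ahead of them, these two sessions raise the work ahead of node $3$ to nearly $5x/4$. Two-node sessions then pass this level to the other nodes.

\bigskip\noindent
{\it Example 2:} We prove Theorem \ref{low}. The construction moves a backlog through many layers without losing any of it, while a thin stream of new fluid is added. As in \cite{LPR}, routes are assigned after the motion has been described.

Choose $\gamma>1$ and $\nu>0$ with
\[
3(\gamma^2+\gamma-1-\gamma^{-1})\le u,\qquad3\nu(1+\gamma)\le u .
\]
There is a hub $h$ with capacity $C_h=6(1+\gamma)$. Choose $L\ge2$ with $\gamma^L\ge2C_h$ and $\nu^3\gamma^{L-1}\ge24$. For $0\le j\le L$, layer $j$ has three nodes $(j,s)$, $s\in\mathbb Z/3\mathbb Z$, each of capacity $\gamma^j$. The \emph{delay} of a node is its content divided by its capacity. Fluid at the last node of its route is \emph{spent}.

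We first describe a solution of the fluid model. Initially the hub holds spent fluid with delay $1$, and the other nodes are empty.

\medskip\noindent
\emph{Step 1.} For one unit of time, inject at rate $\nu\gamma^j$ on each of the six routes $(h,(j,s))$ with $j=0,1$. The hub then releases this fluid in time $\nu/2$, feeding each of the six nodes at twice its capacity. They are left with spent fluid and delay $\nu/2$.

\medskip\noindent
\emph{Step 2.} For time $\nu/2$, inject at rate $\nu\gamma^j$ at these six nodes. They now hold only the new fluid, with delay $t_2=\nu^2/2$.

\medskip\noindent
\emph{Step $3_j$, for $j=2,\dots,L$.} At the start, layers $j-2$ and $j-1$ have delay $t_j=\gamma^{j-2}t_2$, and all other nodes are empty. For time $t_j$ do the following:
\begin{itemize}
\item send the outputs of $(j-2,s)$ and $(j-1,s)$ to $(j,s)$;
\item inject at $(j,s)$ at rate $\gamma^{j+1}+\gamma^j-\gamma^{j-1}-\gamma^{j-2}$;
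\item send the output of $(j,s)$ to $(j-1,s+1)$.
\end{itemize}
Node $(j,s)$ receives at rate $\gamma^{j+1}+\gamma^j$, so it ends with content $\gamma^{j+1}t_j$. Each node of layer $j-1$ ends with $\gamma^jt_j$, and layer $j-2$ ends empty. Layers $j-1$ and $j$ thus have delay $t_{j+1}=\gamma t_j$.

\medskip
The route of a particle injected in Steps 2 and 3 is the list of nodes it visits up to the end of Step $3_L$. These routes are loop-free. Layer $j\ge2$ is entered only in Steps $3_j$ and $3_{j+1}$, at most once in each by a given particle. A particle entering $(j,s)$ in Step $3_j$ ends that step at $(j,s)$ or at $(j-1,s+1)$. It can then return to layer $j$ only at $(j,s+1)$ or at $(j,s+2)$, respectively. A particle injected at $(1,s)$ can return to layer $1$ only at $(1,s+1)$, and none returns to layer $0$.

Departure times are piecewise affine increasing functions of arrival times. So at each injection node the route is a piecewise constant function of the injection time, with finitely many pieces.

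\medskip\noindent
\emph{Step 4.} All fluid is now spent. For time $t_{L+1}$, inject at rate $\nu C_h$ on the route $((L,0),h)$. Node $(L,0)$ then releases this fluid at rate at least $2C_h$. Only the hub is left nonempty, with delay at least $\nu t_{L+1}/2=\nu^3\gamma^{L-1}/4\ge6$.

\medskip\noindent
\emph{Step 5.} Inject nothing for three units of time. The hub has delay at least $3$.

\medskip
The input respects the limits $uC_m$. This is clear in Steps 1 and 4. In Step 2 the total rate is at most $u$, and all capacities are at least $1$. In Step $3_j$ the total rate is at most $u\gamma^{j-1}$, and the injected fluid visits only layers $j-1$ and above.

With these routes and this input, the fluid model has no other solution. To see this, split Steps 1 and 4 into their injection and release parts. In each step or part, an initially nonempty node serves only its initial content, so its output is determined. Fluid that an initially empty node can serve before the end of the step either leaves the network or waits behind such initial content. So the initially empty nodes do not feed one another, and their inputs and outputs are determined as well.

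We now return to discrete time. Make a class for each of the finitely many pairs of route and rate above. Add a \emph{gate} node at the beginning of every route, with a limit $B_g$ exceeding all the total rates used, and capacity $B_g/u$. It only delays the input by one slot. For each interval of constant input, add a class that uses the gate alone and fills the rest of its limit. The schedule becomes a fixed finite list of maximal configurations.

Let $\mathcal S$ consist of the states with $xC_h$ units of spent fluid in the hub, where $x\ge x_0$, no other fluid except gate-only fluid, and no session covering the next slot. The round at size $x$ follows the schedule by $0$-phases, with each switching time $t$ replaced by $\lfloor xt\rfloor$. By Lemma \ref{limit} and uniqueness, the rescaled trajectory converges to the solution above as $x\to\infty$.

By FIFO, the fluid of Step 1 has left the hub by slot $(1+\nu/2+o(1))x$, and all other routes through the hub end there. At the start of Step 5 the layers hold $o(x)$ units, and they receive no further input. By Lemma \ref{transit}, applied to the layers alone, they empty in $o(x)$ slots. So if $x_0$ is large, each round ends in $\mathcal S$ with size at least $2x$ and at most a constant times $x$.

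To reach $\mathcal S$, add a line of $D\ge x_0/\nu$ nodes of capacity $D\nu C_h/u$ leading to the hub. For each of these nodes, add a class of rate $\nu C_h$ that goes from the gate to that node and then along the line to the hub. One-slot sessions started in successive slots at successive nodes reach the hub together, and give size $D\nu$. These classes are never admitted during a round, so they do not affect $x_0$. Lemma \ref{rounds} with $f=|W|$, together with Theorem \ref{main}(i), completes the proof. \qed

\section{Conclusion}

With Pareto sessions, peak rate admission control removes the power law from every rate proportional FIFO network of the kind considered here, but it need not give light tails. The buffer tail is always at most $\exp(-c\log^2z)$. For the identical-node networks of Theorem \ref{class}(i) with a small safety margin, this order is attained at every node unless the graph is a cycle or a star.

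Three questions remain. We have not shown that $\log\pr\{|W|>z\}/F(z)$ converges. For unequal limits we have shown only that the cone condition is sufficient. For a given network with a margin that is not small, we do not know whether an unbounded buffer must have a tail of order $e^{-\Theta(F(z))}$.

\appendix
\section{Proof of Lemma \ref{avg}}

Call the requests made in slots $1,2,\dots$ \emph{fresh}. To define $\bar a$, extend them to an i.i.d.\ sequence over all integer slots. Call slot $s$ \emph{free} if no request made before $s$ covers it. This has probability $\exp(-\sum_n\lambda_n\mean(\tau_n-1))>0$, so by ergodicity there are free slots arbitrarily far in both directions.

For admissible $J$, the \emph{$J$-system started at $s$} is the admission process that holds the sessions $J$ permanently and has no other session before slot $s$. Let $X^J_t$ be its input in slot $t$ when it is started at the last free slot up to $t$. Starting at any earlier free slot gives the same value. The process $X^J$ is stationary and ergodic. Put $\bar a(J)=\mean X^J_0$. The load bounds follow from (\ref{adm}).

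Let $\eta=\delta/(2+24\Sigma)$. Divide time into blocks $I_k=\{k\ell+1,\dots,(k+1)\ell\}$. For $k\ge1$, call $I_k$ \emph{regular} if there is a slot $s$ among its first $\eta\ell$ slots such that:
\begin{itemize}
\item no request made in $I_{k-1}\cup I_k$ before $s$ covers $s$;
\item for every $J$, the total input of the $J$-system started at $s$, up to the end of $I_k$, is within $\eta\ell$ of $\bar a(J)$ times the number of these slots.
\end{itemize}
Taking $s$ to be the first free slot of the block and using the ergodic theorem, we see that the probability of being regular tends to one as $\ell\to\infty$. Using (U), fix $\ell$ so that this probability is at least $1-\eta$ and
\begin{equation}\label{small}
\sum_n\lambda_n\mean[\tau_ne^{\Lambda(\tau_n)};\ \tau_n>\ell]\le\eta/2 .
\end{equation}

Regularity of $I_k$ depends only on the requests made in $I_{k-1}\cup I_k$. Apply Hoeffding's inequality separately to even and odd $k$. Outside an event of probability exponentially small in $h$, at most $2\eta h/\ell$ of the blocks $I_k\subset[1,h]$ with $k\ge1$ are irregular.

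Let $S$ be the sum of the durations exceeding $\ell$ among the requests made in slots $1,\dots,h$. Put $\theta=\Lambda(h)/h$. For $\tau\le h$ we have $\theta\tau\le\Lambda(\tau)$, so $e^{\theta\tau}-1\le\theta\tau e^{\Lambda(\tau)}$. Separate the requests longer than $h$, and apply the exponential Markov inequality to the remaining compound Poisson sum. By (\ref{small}) and (U),
\[
\pr\{S>\eta h\}\le h\sum_n\lambda_n\pr\{\tau_n>h\}+e^{-\theta\eta h+\theta\eta h/2}\le O(e^{-\Lambda(h)})+e^{-\eta\Lambda(h)/2}.
\]
Since $\Lambda(h)\le\Lambda(1)h$ and $\Lambda(h)\to\infty$, the two exceptional events together have probability at most $e^{-c\Lambda(h)}$ for large $h$. Neither depends on the initial state. Assume that neither occurs.

Call a block \emph{good} if it is regular, $J(t)$ is constant on it, and no fresh request longer than $\ell$ covers any of its slots. In a good block $I_k$, no fresh request made before $s$ covers $s$. For requests made in $I_{k-1}\cup I_k$ this is part of regularity, and an earlier one would be longer than $\ell$. So from $s$ to the end of the block, the true admission process is the $J(s)$-system started at $s$. The block contributes at most $(1+2\Sigma)\eta\ell$ to the sum in the lemma.

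A request of duration $\tau>\ell$ meets at most $3\tau/\ell$ blocks. Hence at most $1+N_0+5\eta h/\ell$ complete blocks are not good. Each of them, and a final incomplete block, contributes at most $2\Sigma\ell$. For every $t\le h$ the sum therefore has norm at most
\[
(1+12\Sigma)\eta h+2\Sigma(N_0+2)\ell ,
\]
which is at most $\delta h$ for large $h$. \qed

\end{document}
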